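# A Direct Hardness Proof for Positional Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a non-Markovian reward through membership queries must make its environment produce prescribed traces. Topper, Atia, Trivedi, and Velasquez proved that deciding whether a positional policy can do so is **NP-complete**. Their argument rests on the hardness of directed subgraph homeomorphism. We give a direct reduction from satisfiability that uses no gadgets: the states are the variables and clauses, the policy is the truth assignment, and the trace is the list of clauses. The earlier argument also covers deterministic environments with a three-letter trace, and we give a separate, self-contained proof of that refinement.

## Introduction

Active grammatical inference (Angluin 1987) learns a language by asking whether chosen words belong to it. When the language describes a reward, the agent obtains an answer by producing the word in its environment. A positional policy limits the words that can be produced, since it must take the same action on every visit to a state. The main theorem of (Topper et al. 2022) says that the resulting decision problem, the positional membership query (PMQ) problem, is **NP-complete**.

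In this paper, we observe that taking the same action on every visit is already the consistency condition of a truth assignment. This proves hardness in a few lines (Theorem 1). The reduction uses random transitions and one letter per clause, both of which the problem allows. As a second contribution, we prove from scratch that neither is necessary (Theorem 2), so that nothing given by the original argument is lost. Theorem 1 does not depend on Theorem 2. The only outside result used in either proof is the **NP**-completeness of satisfiability.

## Related Work

To our knowledge, the only earlier proof of the theorem is the one in (Topper et al. 2022). It translates a query into the problem of finding a simple directed path through three given vertices in order, and then cites (Fortune, Hopcroft, and Wyllie 1980). The cited result contains the difficulty. Its proof combines variable gadgets, clause gadgets, and a stack of switches that keeps a path from straying between them; see also (Bang-Jensen and Gutin 2009, Section 10.2). Our proof of Theorem 1 needs none of these components and involves no disjoint paths.

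Reading a memoryless policy as a truth assignment is an established idea, used for partially observable processes in (Littman 1994). We apply it to a fully observable process and let the query check the clauses. Labels are used to keep a path on course in (Eppstein 2005, Theorem 4), although that reduction retains variable and clause gadgets. Hardness for positional policies with several quantitative objectives is studied in (Delgrange et al. 2020).

Our proof of Theorem 2 is a shortened form of the construction of Fortune, Hopcroft, and Wyllie. The switching mechanism and the induction along the stack are theirs. We keep only a six-cycle and four connecting vertices per switch. We also remove the variable gadgets by placing switches directly between complementary literals. Expressing satisfiability through such conflicts goes back to the clique reduction in (Karp 1972) and to the forbidden pairs of (Gabow, Maheshwari, and Osterweil 1976).

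## Preliminaries

We use the model of (Topper et al. 2022).

**Definition 1** (Non-Markovian Reward Decision Process). *An NMRDP $M=(X,x_0,A,P,\mathsf{AP},L,R)$ has finite sets $X$, $A$, and $\mathsf{AP}$ of states, actions, and propositions. It starts at $x_0\in X$, and action $a$ takes it from $x$ to $x'$ with probability $P(x,a,x')$. Each label $L(x)$ is either a letter of $2^{\mathsf{AP}}$ or the empty word $\varepsilon$. Rewards are given by $R:X^*\to\{0,1\}$.*

The transition probabilities are rational and listed explicitly. The reward plays no part below, so our reductions take $R=0$. We write $\ell$ for the singleton letter $\{\ell\}$.

**Definition 2** (Achievability). *A positional policy is a map $\pi:X\to A$. It achieves the sequence $x_0,x_1,\ldots,x_k$ if $P(x_t,\pi(x_t),x_{t+1})>0$ for all $0\le t<k$. The trace of this sequence is $L(x_0)L(x_1)\cdots L(x_k)$.*

Positive probability is the usual condition on a run, as in (Dohmen et al. 2022). If probability one were required instead, our proof of membership in **NP** and our proof of Theorem 2 would apply unchanged.

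## Complexity

We first state the problem under study and the problem from which we reduce.

**Definition 3** (PMQ Problem). *The input is an NMRDP $M$ and a nonempty word $w$ over $2^{\mathsf{AP}}$. The question is whether some positional policy achieves a sequence with trace $w$.*

**Definition 4** (SAT Problem). *The input is a formula $\varphi=C_1\wedge\cdots\wedge C_m$, where each clause $C_j$ is a disjunction of literals over a set $Z$ of variables. The question is whether some assignment $Z\to\{0,1\}$ satisfies $\varphi$.*

SAT is **NP-complete** (Cook 1971; Karp 1972). We may assume that $m\ge1$ and that the clauses are distinct and nonempty.

**Theorem 1.** *PMQ is **NP-complete**.*

*Proof.* For membership in **NP**, consider a shortest achievable sequence with trace $w$. The pairs $\bigl(x_t,\,|L(x_0)\cdots L(x_t)|\bigr)$ are distinct, since a repetition would enclose an $\varepsilon$-labeled cycle that could be deleted. The sequence thus has at most $|X|(|w|+1)$ terms. Together with its policy, it is a certificate that can be checked in polynomial time.

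For hardness, let $\varphi$ be a SAT instance. Take the variables and clauses as states, any variable as $x_0$, and $\{0,1\}$ as the actions. From state $x$ under action $a$, the next state is uniformly distributed over

$$Z\;\cup\;\{C_j : x\in Z \text{ and setting } x=a \text{ makes a literal of } C_j \text{ true}\}.$$

Label every variable $\varepsilon$, give each clause $C_j$ its own letter $\ell_j$, and let $w=\ell_1\cdots\ell_m$. This takes polynomial time. We show that some positional policy achieves a sequence with trace $w$ if and only if $\varphi$ is satisfiable.

($\implies$) Suppose $\pi$ achieves a sequence with trace $w$. The sequence enters every clause $C_j$, and it can do so only from a variable $z$ whose value $\pi(z)$ satisfies $C_j$. Hence the restriction of $\pi$ to $Z$ satisfies $\varphi$.

($\impliedby$) Extend a satisfying assignment arbitrarily to a policy $\pi$. For each $j$, choose a variable $z_j$ whose value satisfies $C_j$. Then $\pi$ achieves $x_0,z_1,C_1,z_2,C_2,\ldots,z_m,C_m$, whose trace is $w$. □

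This completes the proof of the main theorem. The instances built in (Topper et al. 2022) also have a special form, which we now recover.

**Theorem 2.** *PMQ remains **NP-complete** when all transitions are deterministic, $w=\ell_1\ell_2\ell_3$, each of these three letters labels exactly one state, and all other states are labeled $\varepsilon$.*

*Proof.* Membership in **NP** was shown above. Given a SAT instance $\varphi$, call an unordered pair of occurrences of complementary literals a *conflict*, and number the conflicts $1,\ldots,r$. We build a directed graph in polynomial time.

Take vertices $c_0,\ldots,c_m$. For each literal of $C_j$, add a path from $c_{j-1}$ to $c_j$ with $2r+1$ new interior vertices, called the *track* of that occurrence. Index the two tracks of conflict $i$ by $b\in\{0,1\}$, and let $u_i^b$ and $v_i^b$ be the interior vertices in positions $2i-1$ and $2i$ on track $b$. These $4r$ vertices are distinct, and $u_i^b\to v_i^b$ is a track arc.

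Add vertices $p_0,\ldots,p_r$ and $q_0,\ldots,q_r$, together with the arcs $p_r\to c_0$ and $c_m\to q_r$. For each conflict $i$, add two vertices $g_i^0,g_i^1$, called *gates*, and for both values of $b$ add the routes

$$F_i^b:\ p_{i-1}\to g_i^b\to u_i^b\to p_i,\qquad\quad B_i^b:\ q_i\to v_i^b\to g_i^{1-b}\to q_{i-1}.$$

To obtain an NMRDP, put a loop at the only sink $q_0$ and use the vertices as both states and actions. Action $y$ takes $x$ to $y$ if $x\to y$ is an arc, and to a fixed out-neighbor of $x$ otherwise. Start at $p_0$. Label $p_0,c_0,q_0$ by $\ell_1,\ell_2,\ell_3$, respectively, and all other states by $\varepsilon$.

An achievable sequence $x_0,\ldots,x_k$ with trace $w$ ends at its only visit to $q_0$. It is a simple path, because $x_s=x_t$ with $s<t$ would give $x_{k-(t-s)}=x_k=q_0$. Conversely, every simple path from $p_0$ is achievable. Since $c_0$ can be entered only from $p_r$, the PMQ instance is positive exactly when there are vertex-disjoint simple paths $H$ from $p_0$ to $p_r$ and $T$ from $c_0$ to $q_0$. We show that these exist if and only if $\varphi$ is satisfiable.

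($\implies$) Follow $H$ forward and $T$ backward. Suppose that $p_{i-1}\in H$ and $q_{i-1}\in T$ for some $i\le r$, as is the case for $i=1$. Then $H$ leaves $p_{i-1}$ for some gate $g_i^b$. Each step below has only two options. The first is already on the other path, so the second is forced.

1. $T$ enters $q_{i-1}$ from $g_i^b$ or from $g_i^{1-b}$.
2. $H$ leaves $g_i^b$ for $q_{i-1}$ or for $u_i^b$.
3. $T$ enters $g_i^{1-b}$ from $p_{i-1}$ or from $v_i^b$.
4. $H$ leaves $u_i^b$ for $v_i^b$ or for $p_i$.
5. $T$ enters $v_i^b$ from $u_i^b$ or from $q_i$.

By induction, there are $b_1,\ldots,b_r$ such that $H=F_1^{b_1}\cdots F_r^{b_r}$ and $T$ ends with $B_r^{b_r}\cdots B_1^{b_1}$. This accounts for every $p_i$, every $q_i$, and every gate. The part of $T$ before $q_r$ therefore runs from $c_0$ to $c_m$ on track arcs alone, and so it contains a whole track for each clause. It cannot contain both tracks of conflict $i$, since $u_i^{b_i}\in H$. The literals of its tracks can thus be made true simultaneously, which satisfies $\varphi$.

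($\impliedby$) Fix a satisfying assignment and choose the track of one true literal in each clause. For each conflict $i$, let $b_i$ index the track whose literal is false. Let $H=F_1^{b_1}\cdots F_r^{b_r}$, and let $T$ follow the chosen tracks, the arc $c_m\to q_r$, and then $B_r^{b_r}\cdots B_1^{b_1}$. The routes $F_i^{b_i}$ and $B_i^{b_i}$ are disjoint and meet no chosen track. Hence $H$ and $T$ are simple and disjoint. □

## Conclusion

Positional membership queries are hard because a positional policy can serve as a truth assignment while the query demands a witness for every clause. This gives a reduction with two actions and one state for each variable and each clause. We needed switches only for the refinement to deterministic dynamics and three letters, where their analysis comes down to five forced steps.
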